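# A Short Proof of the Risk Bound for the Wavelet Linear Survival Function Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be *i.i.d.* with a bounded, compactly supported density and survival function $\overline F$, and let $\overline F_n$ be Doosti's wavelet linear estimator at resolution $2^{j_0}\asymp n^{1/(1+2s')}$, where $s'=s-1/p+1/p'$. We give a short, elementary proof of his bound $\mathbf E\|\overline F_n-\overline F\|_{p'}^r\le Cn^{-rs'/(1+2s')}$. It covers every $2\le r<\infty$ and $\max(r,p)\le p'\le\infty$, provided that the wavelet details of $\overline F$ decay as in the Besov space $B^s_{p,q}$ with $s\ge 1/p$. The estimator is the wavelet projection of the empirical survival function, and one convolution inequality controls both its bias and its random error. A uniform deviation bound and strong uniform consistency follow.

**Key words:** Besov space. Wavelets. Empirical survival function. Young's inequality

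## INTRODUCTION

Suppose that we observe *i.i.d.* random variables $X_1,\dots,X_n$ with a bounded, compactly supported density $f$, and wish to estimate $\overline F(x)=P[X_1>x]$. Doosti [1] introduced a wavelet linear estimator $\overline F_n$ for this problem, and his main theorem bounds its $L_{p'}$-risk under a Besov condition. Kerkyacharian and Picard [2] and Leblanc [3] had obtained bounds of the same form for densities. Härdle *et al.* [4] treat the density problem through the projection kernel and Rosenthal's inequality. Giné and Nickl [5] used empirical process theory to study a different estimator of the distribution function, the integral of the wavelet density estimator. Kronmal and Tarter [6] estimated distribution functions by Fourier series. Babu *et al.* [7] smoothed the empirical distribution function by Bernstein polynomials, and bounded the random error after smoothing by the error before smoothing.

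The only earlier proof of Doosti's theorem that we know is the one in [1], which follows the pattern used for densities. It bounds the bias by the Besov embedding theorem. For the random error, it passes from functions to coefficients by a lemma of Meyer as given in [3], applies Rosenthal's inequality to each coefficient, counts the coefficients and compares the two resulting terms. This computation takes $p'$-th powers, so it needs $p'<\infty$, although the consistency results of [1] use $p'=\infty$.

In this paper we prove the theorem, including $p'=\infty$, without these steps. We write $\overline F_n$ as the projection of the empirical survival function and, as in [7], compare the errors before and after smoothing. The only probabilistic input is then a moment of a binomial variable, which we bound directly. The only analytic input, beyond the orthonormal expansion, is Young's convolution inequality. The ingredients are classical. The kernel majorant is in [4, Lemma 8.6], the bias estimate is the usual argument behind the Besov embedding, and the moment bound uses the exponential method of Bernstein and Hoeffding [8]. Our contribution is to combine them so that a single inequality handles both parts of the risk.

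Section 2 sets out the estimator and proves that inequality. Section 3 proves the theorem and its consequences, and Section 4 concludes.

## PRELIMINARY

Throughout, $f$ is bounded and vanishes outside $[a,b]$, and all norms are taken over $\mathbf R$. Let $\phi$ and $\psi$ be a real scaling function and its wavelet, with $\int\psi=0$. Thus for each integer $j_0\ge0$ the functions

$$\phi_{j_0,k}(x)=2^{j_0/2}\phi(2^{j_0}x-k),\qquad \psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)\qquad(j\ge j_0,\ k\in\mathbf Z)$$

form an orthonormal basis of $L_2(\mathbf R)$. We assume that $\phi$ and $\psi$ are continuous, bounded in absolute value by $B$ and supported in $[-\delta,\delta]$, where $\delta\ge1$. The differentiability assumed in [1] is not needed. For bounded measurable $g$ put

$$P_jg=\sum_k\Big(\int g\,\phi_{j,k}\Big)\phi_{j,k},\qquad D_jg=\sum_k\Big(\int g\,\psi_{j,k}\Big)\psi_{j,k}.$$

These sums are locally finite, and orthonormality gives $D_jD_jg=D_jg$.

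**Lemma 1:** Let $Q_j$ be $P_j$ or $D_j$, and let $c=4\delta(2\delta+1)B^2$. For bounded measurable $g$ and $1\le u\le v\le\infty$,

$$\|Q_jg\|_v\le c\,2^{j(1/u-1/v)}\|g\|_u. \tag{2.1}$$

**Proof:** At most $2\delta+1$ terms contribute to $Q_jg(x)$. The products $\phi_{j,k}(x)\phi_{j,k}(y)$ and $\psi_{j,k}(x)\psi_{j,k}(y)$ are at most $B^22^j$ in absolute value, and vanish if $|x-y|>2\delta2^{-j}$. Hence

$$|Q_jg|\le w_j*|g|,\qquad w_j(y)=(2\delta+1)B^2\,2^j\,\mathbf 1\{|y|\le2\delta2^{-j}\}. \tag{2.2}$$

Young's inequality states that $\|w_j*|g|\|_v\le\|w_j\|_t\|g\|_u$ when $1/t=1-1/u+1/v$, and here $\|w_j\|_t\le c\,2^{j(1-1/t)}$. ∎

Every bounded measurable $g$ has the expansion

$$g-P_{j_0}g=\sum_{j\ge j_0}D_jg\qquad\text{in }L_2(I)\text{ for each bounded interval }I. \tag{2.3}$$

Indeed, setting $g$ to zero at distance more than $2\delta$ from $I$ puts it in $L_2(\mathbf R)$, and by (2.2) this changes no term on $I$.

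The smoothness hypothesis of [1] is that $\overline F$ lies in the Besov ball

$$F_{s,p,q}=\Big\{g:\ \|P_{j_0}g\|_p+\Big(\sum_{j\ge j_0}\big(2^{js}\|D_jg\|_p\big)^q\Big)^{1/q}\le M\Big\}.$$

For every $1\le q\le\infty$ this implies

$$\|D_j\overline F\|_p\le M2^{-js}\qquad(j\ge j_0), \tag{2.4}$$

and we assume only (2.4). The weaker hypothesis is needed to give the theorem content when $p<\infty$, since $\overline F=1$ to the left of $a$ and so $\overline F\notin L_p(\mathbf R)$. Condition (2.4) holds as soon as $\overline F$ agrees on $[a-4\delta,b+4\delta]$ with some $g\in F_{s,p,q}$. In that case $D_j\overline F$ equals $D_jg$ on $[a-2\delta,b+2\delta]$, and vanishes elsewhere because $\int\psi=0$.

The estimator of [1] is

$$\overline F_n=\sum_k\hat\alpha_{j_0,k}\,\phi_{j_0,k},\qquad \hat\alpha_{j_0,k}=\frac1n\sum_{i=1}^n\int_{-\infty}^{X_i}\phi_{j_0,k}(x)\,dx .$$

In [1] the sum omits those $k$ for which the supports of $\phi_{j_0,k}$ and $\overline F$ are disjoint. Those terms are almost surely zero. Let $S_n(x)=n^{-1}\sum_{i=1}^n\mathbf 1\{X_i>x\}$ be the empirical survival function. Then $\hat\alpha_{j_0,k}=\int S_n\,\phi_{j_0,k}$, that is,

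$$\overline F_n=P_{j_0}S_n. \tag{2.5}$$

## MAIN RESULTS

**Theorem 1** (Doosti [1, Theorem 1])**:** Let $1\le p\le\infty$, $s\ge1/p$, $2\le r<\infty$ and $\max(r,p)\le p'\le\infty$, and put $s'=s-1/p+1/p'$. Let $j_0\ge0$ be an integer with

$$\tfrac12\,n^{1/(1+2s')}\le2^{j_0}\le2\,n^{1/(1+2s')}.$$

If $\overline F$ satisfies (2.4), and in particular if $\overline F\in F_{s,p,q}$ for some $q\ge1$, then

$$\mathbf E\|\overline F_n-\overline F\|_{p'}^r\le C\,n^{-\frac{rs'}{1+2s'}},$$

where $C$ depends only on $r$, $s'$, $M$, $b-a$ and $c$.

**Proof:** By (2.5), the risk is at most $2^{r-1}(T_1+T_2)$, where

$$T_1=\|\overline F-P_{j_0}\overline F\|_{p'}^r,\qquad T_2=\mathbf E\|P_{j_0}(S_n-\overline F)\|_{p'}^r.$$

We first bound $T_1$. If $s'>0$, use (2.3), then (2.1) with $(u,v)=(p,p')$, and then (2.4):

$$T_1^{1/r}\le\sum_{j\ge j_0}\|D_jD_j\overline F\|_{p'}\le c\sum_{j\ge j_0}2^{j(1/p-1/p')}M2^{-js}=\frac{cM}{1-2^{-s'}}\,2^{-j_0s'}.$$

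If $s'=0$, then $p'=\infty$, and (2.1) with $u=v=\infty$ gives $T_1^{1/r}\le1+c$. In both cases

$$T_1\le C\,2^{-j_0rs'}. \tag{3.1}$$

To bound $T_2$, fix $x$ and put $Z=\sqrt n\,(S_n(x)-\overline F(x))$. This is a sum of $n$ independent centred variables, each at most $n^{-1/2}$ in absolute value. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbf Ee^{\pm Z}\le(1+1/n)^n\le e$. Since $|z|^r\le(r/e)^re^{|z|}$ and $r\ge2$, it follows that

$$\mathbf E|S_n(x)-\overline F(x)|^r\le2e\,(r/e)^rn^{-r/2}\le r^rn^{-r/2}. \tag{3.2}$$

Almost surely $S_n-\overline F$ vanishes outside $[a,b]$. So (2.1) with $(u,v)=(r,p')$ and Fubini's theorem give

$$T_2\le c^r\,2^{j_0(1-r/p')}\int_a^b\mathbf E|S_n(x)-\overline F(x)|^r\,dx\le(cr)^r(b-a)\,2^{j_0}n^{-r/2}. \tag{3.3}$$

Finally, $2^{j_0}n^{-r/2}\le(2^{j_0}/n)^{r/2}$ because $r\ge2$. By the choice of $j_0$, both $(2^{j_0}/n)^{r/2}$ and $2^{-j_0rs'}$ are at most a constant times $n^{-rs'/(1+2s')}$. ∎

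The next result is Theorem 2 of [1], with the supremum moved inside the probability.

**Theorem 2:** Let $1\le p\le\infty$, $s\ge1/p$ and $s'=s-1/p$. Choose $j_0$ as in Theorem 1 and assume (2.4). For each $r\ge1$ there is a constant $C$, independent of $n$, such that for all $\varepsilon>0$,

$$P\Big[\sup_x|\overline F_n(x)-\overline F(x)|>\varepsilon\Big]\le C\varepsilon^{-2r}n^{-\frac{2rs'}{1+2s'}}.$$

**Proof:** The function $\overline F_n-\overline F$ is continuous, so the supremum is its $L_\infty$-norm. Apply Markov's inequality and Theorem 1, with $p'=\infty$ and with $2r$ in place of $r$. ∎

**Corollary 1:** Let $j_0=j_0(n)\to\infty$ with $2^{j_0}\le2n$, as is the case for the levels in Theorem 2. Then, with no Besov assumption,

$$\sup_{x\in\mathbf R}|\overline F_n(x)-\overline F(x)|\to0\quad\text{a.s. as }n\to\infty .$$

**Proof:** Inequality (3.3) uses neither (2.4) nor the choice of $j_0$. With $r=6$ and $p'=\infty$ it gives $\mathbf E\|\overline F_n-P_{j_0}\overline F\|_\infty^6\le Cn^{-2}$. This is summable, so $\|\overline F_n-P_{j_0}\overline F\|_\infty\to0$ almost surely.

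Since $D_j1=0$, (2.3) and continuity give $P_{j_0}1=1$. Applying (2.2) to $\overline F(\cdot)-\overline F(x)$, we obtain for every $x$

$$|P_{j_0}\overline F(x)-\overline F(x)|\le\int w_{j_0}(x-y)\,|\overline F(y)-\overline F(x)|\,dy\le2\delta c\,\|f\|_\infty2^{-j_0},$$

and the right side tends to zero. ∎

This contains both the pointwise consistency and the uniform consistency on compact sets stated in [1]. It does not require $\overline F_n$ to be monotone.

**Remark 1:** For finite $p'$ the same tools give a sharper bound. Let $1\le p\le p'<\infty$, $s\ge1/p$ and $r\ge1$, and put $m=\max(2,r,p')$. By (2.1) with $u=v=p'$, Hölder's inequality and (3.2) with exponent $m$,

$$T_2^{1/r}\le c\,(b-a)^{1/p'-1/m}\big(\mathbf E\|S_n-\overline F\|_m^m\big)^{1/m}\le c\,m\,(b-a)^{1/p'}n^{-1/2}.$$

The proof of (3.1) is unchanged. Hence, at any level $j_0\ge0$ for which (2.4) holds,

$$\mathbf E\|\overline F_n-\overline F\|_{p'}^r\le C\big(2^{-j_0rs'}+n^{-r/2}\big).$$

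If also $2^{j_0}\ge n^{1/(2s')}$, the risk is $O(n^{-r/2})$.

**Remark 2:** Independence was used only to bound $\mathbf Ee^{\pm Z}$. Suppose instead that the $X_i$ have the common density $f$ and are negatively dependent, in the following sense. For every $x$ and every finite index set $J$, we have $P(\bigcap_{i\in J}A_i)\le\prod_{i\in J}P(A_i)$, both for $A_i=\{X_i>x\}$ and for $A_i=\{X_i\le x\}$. With $t=n^{-1/2}$, multiply out the right side of

$$\exp\Big(t\sum_{i=1}^n\mathbf 1_{A_i}\Big)=\prod_{i=1}^n\big(1+(e^t-1)\mathbf 1_{A_i}\big).$$

All coefficients are nonnegative, so $\mathbf Ee^{\pm Z}$ is no larger than in the independent case. All the results above therefore hold for such sequences, with the same constants. An extension of this kind is suggested without proof in [1, Remark 2].

## CONCLUSION AND SUGGESTIONS

A wavelet density estimator projects the empirical measure, which has no $L_r$-norm, so its random error has to be estimated after projection. The survival function estimator projects $S_n$, which for a compactly supported distribution is already at $L_r$-distance of order $n^{-1/2}$ from $\overline F$. Doosti's theorem therefore reduces to the operator bound (2.1) and the binomial moment bound (3.2). To extend Theorem 1 to another class of dependent sequences with common density $f$, it is enough to prove (3.2) for that class with some constant independent of $x$ and $n$. A natural further problem is to treat censored data by projecting the Kaplan-Meier estimator.
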